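# Coded Observers for Multi-agent Systems under Pairwise STL Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based controllers for Signal Temporal Logic (STL) tasks among non-communicating agents store one estimate for every agent within $k$ hops. This paper asks how few observer states suffice when the agents' states are scalar and bounded and each agent needs the state of one other agent. For antipodal tasks on the $d$-dimensional hypercube, we construct a linear observer with $\lceil 2^{d-1}/\binom{d}{\lfloor d/2\rfloor}\rceil\sim\sqrt{\pi d/8}$ states per agent. No observer with a well-posed steady state, linear or not, saves more than one state. The $k$-hop observer uses about $2^d$ states, and forwarding the estimates separately requires at least $d-1$. The optimal order is also $\Theta(\sqrt d)$ on the $d$-th Cartesian power of any fixed connected graph, when the tasks apply a fixed nontrivial permutation in every coordinate. On the hypercube, $O(d/\log d)$ states suffice for every permutation. The observers retain prescribed performance, but we give no bound on their gains.

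**Keywords:** Multi-agent systems, Signal Temporal Logic, Task/communication graphs mismatch, Observer order, Network coding.

## 1. Introduction

In a multi-agent system (MAS), the agents that must cooperate are not always those that can communicate. The missing information then has to be carried by other agents, which must store and transmit it. The size of the network that can be controlled depends on how this load grows.

For tasks written in Signal Temporal Logic (STL) (Maler and Nickovic, 2004), Zaccherini et al. (2026a) combine Prescribed Performance Control (Bechlioulis and Rovithakis, 2008) with a $k$-hop Prescribed Performance State Observer ($k$-hop PPSO). Later work relaxes the initialization and allows switching directed graphs (Zaccherini et al., 2026b,c). All these designs keep one estimate per $k$-hop neighbor. Observer order has been studied for linear plants (Wang and Morse, 2016; Han et al., 2017; Mitra and Sundaram, 2017), but there all nodes reconstruct the same quantity. Under a graph mismatch, different agents need different signals.

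An obvious improvement is to forward each required estimate along one path. Network coding (Ahlswede et al., 2000) suggests that mixing signals can do better. A relay can serve two opposite flows by broadcasting their sum (Wu et al., 2005). Goseling et al. (2010) construct discrete-time codes on wireless lattices whose advantage over routing grows with the dimension. These results give lower bounds on the advantage of coding for particular traffic patterns. They do not determine the optimal order of an observer.

In this paper we keep the update law of the $k$-hop PPSO and replace its disagreement terms. The new terms impose a local linear equation whose solutions take the same value, up to sign, at two distant agents. The underlying spectral property of the hypercube is the one behind perfect state transfer in spin networks (Christandl et al., 2004), used here at a single eigenvalue. For antipodal tasks, the resulting order is within one of a lower bound that also covers nonlinear observers with a well-posed steady state. That bound is a dimension argument in the tradition of Mount and Reiter (1974) and Abelson (1980). We then extend the construction to product graphs and to arbitrary permutations of the hypercube.

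Section 2 formulates the problem. Section 3 proves the lower bounds. Section 4 constructs the coded observers and closes the control loop. Section 5 contains a case study, and Section 6 concludes.

## 2. Preliminaries and Problem Setting

**Notation:** $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\square$ is the Cartesian product of graphs. The hypercube $Q_d$ has vertex set $\mathbb F_2^d$, and two vertices are adjacent if they differ in one bit. The *antipodal map* flips all bits. A *performance function* is a bounded $\mathcal C^1$ function of time with bounded derivative and positive infimum. For $|e|<1$, let
$$T(e)=\ln\frac{1+e}{1-e},\qquad J(e)=T'(e)=\frac{2}{1-e^2}.$$

### 2.1 Multi-agent systems

The agents $\mathcal V=\{1,\dots,N\}$ have scalar states and dynamics
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i(x,t). \tag{1}$$

**Assumption 1.** $f_i$ and $g_i$ are locally Lipschitz, $g_ig_i^\top>0$, and $w_i$ is continuous and bounded.

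**Communication graph:** $\mathcal G_C$ is connected and undirected, and $\mathcal N_i^C$ consists of $i$ and its neighbors.

**Task dependency graph:** the task of agent $i$ involves at most one other agent $\sigma(i)$, where $\sigma$ is a permutation of $\mathcal V$. A typical task is $G_{[a,b]}(|x_i-x_{\sigma(i)}-c_i|\le\lambda_i)$, which requires the inequality to hold throughout $[a,b]$. After scaling, the observed states lie in $\mathcal X=[-1,1]^N$.

### 2.2 State observer

**Definition 2.** An *observer of order $r$* assigns to each agent a state $z_i$ with at most $r$ real components, a disagreement $\xi_i(x,z)$ of the same dimension, and an estimate $y_i(x,z)$. Both $\xi_i$ and $y_i$ depend only on $(x_j,z_j)$ for $j\in\mathcal N_i^C$.

Thus each agent broadcasts $x_i$ and at most $r$ further signals. Each scalar component evolves by the PPSO law
$$\dot z_a=-\rho^{-1}J(e_a)T(e_a),\qquad e_a=\xi_a/\rho(t), \tag{2}$$
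where $\rho$ is a performance function. The lower bounds use only the steady-state equations $\xi=0$, so they do not depend on this choice of law.

**Definition 3.** An observer is:

- *Regular* if (i) $\xi(x,\cdot)$ has a zero $z^*(x)$ that is continuous on $\mathcal X$, and (ii) for each $\mathcal B\subseteq\mathcal V$, the equations $\xi_i=0$, $i\in\mathcal B$, have at most one solution $z_{\mathcal B}$ once $x$ and the other states are fixed. It has *accuracy* $\varepsilon$ if $|y_i(x,z^*(x))-x_{\sigma(i)}|\le\varepsilon$ for all $i$ and all $x\in\mathcal X$.
- *Linear* if $\xi=Mz-Ex$ and $y=Cz+Fx$ with $M+M^\top\succ0$.
- *Forwarding* if it is regular and each scalar state is labeled by an agent, as follows. The disagreement of a state with label $j$ depends only on $x_j$ and on states with label $j$. The estimate $y_i$ depends only on $x_{\sigma(i)}$ and on states with label $\sigma(i)$.

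Regularity is what we mean by a well-posed steady state. Linear observers are regular, because every principal submatrix of $M$ is invertible. The $k$-hop PPSO is linear and forwarding once the neighbor states that it relays are counted as observer states (Zaccherini et al., 2026b, Rem. 3).

The next lemma is the standard prescribed performance argument. It reduces the design to a static problem.

**Lemma 4.** Let $\delta$ be a performance function, and consider a linear observer of accuracy $\varepsilon\le\frac12\inf\delta$. There is $\alpha>0$ such that the following holds with $\rho=\alpha\delta$. If $x(t)\in\mathcal X$ has bounded derivative and $|\xi_a(0)|<\rho(0)$ for all $a$, then (2) has a global solution, $\dot z$ is bounded, and
$$|y_i(t)-x_{\sigma(i)}(t)|<\delta(t)\quad\text{for all } i \text{ and } t\ge0.$$
The bound on $\dot x$ need not be known.

*Proof.* Let $\mu=\frac12\lambda_{\min}(M+M^\top)$, $q=-\dot z$ and $V=\frac12\sum_aT(e_a)^2$. While all $|e_a|<1$,
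$$\dot V=-q^\top Mq-q^\top(E\dot x+\dot\rho\, e)\le-\mu\|q\|^2+\beta\|q\| \tag{3}$$
for a constant $\beta$. Since $\|q\|\ge2\sqrt{2V}/\sup\rho$, the right side is negative for large $V$. Hence $V$ is bounded and $e$ stays in a compact subset of the open unit box. Therefore $z$ and $\dot z$ are bounded and the solution is global.

Finally, $\|z-z^*(x)\|\le\|\xi\|/\mu\le\sqrt{\dim z}\,\rho/\mu$. It suffices to take $\alpha=\mu/\big(2(1+\|C\|)\sqrt{\dim z}\big)$. $\square$

**Problem 5.** Determine $r^*(\sigma)$, the least order at which regular observers exist for every accuracy $\varepsilon>0$.

All upper bounds below are attained by linear observers. All lower bounds hold for every accuracy $\varepsilon<1$.

## 3. Lower Bounds on the Observer Order

**Lemma 6.** Let $(\mathcal A,\mathcal S,\mathcal B)$ be a partition of $\mathcal V$ with no edge between $\mathcal A$ and $\mathcal B$. Let $m$ be the number of agents $i\in\mathcal B$ with $\sigma(i)\in\mathcal A$. A regular observer of order $r$ and accuracy $\varepsilon<1$ satisfies $r|\mathcal S|\ge m$.

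*Proof.* For $v$ on the boundary of $[-1,1]^m$, let $x(v)$ equal $v$ on those $m$ agents $\sigma(i)$ and zero elsewhere. Suppose $r|\mathcal S|<m$. The Borsuk–Ulam theorem gives $v$ with $z^*_{\mathcal S}(x(v))=z^*_{\mathcal S}(x(-v))$.

The equations of $\mathcal B$ involve only variables of $\mathcal B\cup\mathcal S$, and there both $x(v)$ and $x(-v)$ vanish. By regularity, $z^*_{\mathcal B}$ is the same in the two cases, and so is every estimate made in $\mathcal B$. Some component of $v$ has modulus one. One of these estimates is therefore within $\varepsilon$ of both $1$ and $-1$, a contradiction. $\square$

**Example 7.** Consider the mesh $\{0,\dots,L-1\}^d$, and let $\sigma$ reflect every coordinate. Let $\mathcal S$ be the set of agents with coordinate sum $\lfloor d(L-1)/2\rfloor$. Let $\mathcal A$ and $\mathcal B$ be the agents with smaller and larger sum. The reflection maps $\mathcal A$ into $\mathcal B$, and $|\mathcal A|\ge N/2-|\mathcal S|$ by symmetry. Hence
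$$r\ge\frac{N}{2|\mathcal S|}-1. \tag{4}$$
If $d(L-1)$ is even, then $|\mathcal A|=(N-|\mathcal S|)/2$, and the term $-1$ improves to $-\frac12$.

**Lemma 8.** A forwarding observer of order $r$ and accuracy $\varepsilon<1$ satisfies
$$r\ge\frac1N\sum_i\operatorname{dist}(i,\sigma(i))-1.$$

*Proof.* Let $j=\sigma(i)$ and $1\le\ell<\operatorname{dist}(i,j)$. Suppose no agent at distance $\ell$ from $j$ holds a state with label $j$. Let $\mathcal B$ be the set of agents at distance greater than $\ell$ from $j$.

The equations with label $j$ in $\mathcal B$ then involve only states with label $j$ in $\mathcal B$. They have only one solution, since two solutions would contradict regularity on $\mathcal B$. Thus $y_i$ does not depend on $x_j$ at steady state, which is impossible.

So at least $\operatorname{dist}(i,j)-1$ states have label $j$. Summing over $i$ gives the claim. $\square$

## 4. Decentralized Coded Observer

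### 4.1 Observer design

**Theorem 9.** Let $\sigma$ be an involution without fixed points. Let $K$ be a real skew-symmetric matrix supported on the edges of $\mathcal G_C$, and let $\Pi$ be the orthogonal projector onto $\ker K$. Suppose that, for some $s\in\{\pm1\}$ and some integer $r\ge1$:

1. $f_{\sigma(i)}=sf_i$ for all $f\in\ker K$ and all $i$;
2. $\Pi_{ii}\ge1/(2r)$ for all $i$.

Then for every $\varepsilon>0$ there is a linear observer of order $r$ and accuracy $\varepsilon$, in which $y_i$ depends only on $(x_i,z_i)$.

*Proof.* Step A divides the pairs $\{i,\sigma(i)\}$ into $r$ groups. Step B serves each group with one state per agent.

**Step A (grouping).** By condition 1, columns $i$ and $\sigma(i)$ of $\Pi$ agree up to sign. Associate one of them with the pair.

Consider any $p$ pairs, and let $U$ be the set of their $2p$ members. The rank of the associated columns equals the rank of $\Pi_{UU}$. The eigenvalues of $\Pi_{UU}$ lie in $[0,1]$, so
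$$\operatorname{rank}\Pi_{UU}\ge\operatorname{tr}\Pi_{UU}\ge p/r.$$

A finite family of vectors can be partitioned into $r$ linearly independent subfamilies if every $p$ of its members have rank at least $p/r$ (Edmonds, 1965). We obtain a partition $U_1,\dots,U_r$ of $\mathcal V$ into unions of pairs.

For $f\in\ker K$, the entry $f_i$ is the inner product of $f$ with column $i$ of $\Pi$. By independence, an element of $\ker K$ can therefore be prescribed freely on one member of each pair in $U_a$.

**Step B (coding).** Let $D_a$ be the diagonal indicator matrix of $U_a$. For $\kappa\ge1$, introduce $z^a\in\mathbb R^N$, with one component per agent, and define
$$\xi^a=(\kappa K+D_a+\kappa^{-1}I)\,z^a-2D_ax,\qquad y_i=s\,(z^a_i-x_i)\quad(i\in U_a). \tag{5}$$
These maps are local. The matrix $M_a=\kappa K+D_a+\kappa^{-1}I$ has symmetric part $D_a+\kappa^{-1}I\succ0$.

Fix $a$ and drop it from the notation. Define $Q$ by $(Qx)_i=sx_{\sigma(i)}$. The matrix $Q$ is a symmetric involution that commutes with $D$ and fixes every element of $\ker K$.

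By Step A, there is $f\in\ker K$ with $Df=D(x+Qx)$. The vector $D(x-Qx)$ is negated by $Q$, so it is orthogonal to $\ker K$. Since $K$ is skew-symmetric, $D(x-Qx)=Kv$ for some $v$. Both $f$ and $v$ can be chosen linear in $x$ and independent of $\kappa$. Then
$$M(f+v/\kappa)=2Dx+h/\kappa,\qquad h=f+Dv+v/\kappa .$$

Hence $\eta=z^*-f-v/\kappa$ satisfies $M\eta=-h/\kappa$. Taking the inner product with $\eta$ gives
$$\|D\eta\|^2+\frac{\|\eta\|^2}{\kappa}=-\frac{\eta^\top h}{\kappa}\le\frac{\|\eta\|^2}{\kappa}+\frac{\|h\|^2}{4\kappa}.$$
Thus $\|D\eta\|\le\|h\|/(2\sqrt\kappa)$, and $Dz^*\to D(x+Qx)$ uniformly on $\mathcal X$ as $\kappa\to\infty$. By (5), $y_i\to x_{\sigma(i)}$ uniformly for $i\in U_a$. $\square$

Both members of a pair recover the combination $x_i+sx_{\sigma(i)}$, up to sign, and remove their own contribution. No intermediate agent needs an estimate of either state.

### 4.2 Hypercubes and product graphs

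**Theorem 10.** Let $\mathcal G_C=Q_d$ with $d\ge2$, let $\sigma$ be the antipodal map, and put
$$R_d=2^{d-1}\Big/\binom{d}{\lfloor d/2\rfloor}=(1+o(1))\sqrt{\pi d/8}.$$
Then
$$\lceil R_d\rceil-1\le r^*(\sigma)\le\lceil R_d\rceil .$$
For even $d$, also $r^*(\sigma)\ge R_d-\frac12$. Every forwarding observer of accuracy below one has order at least $d-1$.

*Proof.* The lower bounds follow from Example 7 with $L=2$ and from Lemma 8. The asymptotic formula follows from Stirling's formula.

Let $d$ be even. Let $A$ be the adjacency matrix, and let $P$ be diagonal with $P_{ii}=(-1)^{|i|}$, where $|i|$ is the Hamming weight. Since $PA=-AP$, the matrix $K=PA$ is skew-symmetric, and $\ker K=\ker A$.

The characters $\chi_I(i)=(-1)^{\sum_{a\in I}i_a}$, $I\subseteq\{1,\dots,d\}$, form an orthogonal basis, and $A\chi_I=(d-2|I|)\chi_I$. So $\ker K$ is spanned by the characters with $|I|=d/2$. Each of them satisfies $\chi_I(\sigma(i))=(-1)^{d/2}\chi_I(i)$. Moreover,
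$$\Pi_{ii}=2^{-d}\binom d{d/2}=\frac1{2R_d}.$$
Theorem 9 therefore applies with $r=\lceil R_d\rceil$.

For odd $d$, run this observer on the two $(d-1)$-cubes obtained by fixing the last bit. Each agent uses the estimate of its neighbor in the other cube. This is local, because that estimate depends only on the neighbor's own variables. Finally, $R_{d-1}\le R_d$ by Pascal's rule. $\square$

**Remark 11.** The bounds on $r^*$ are unchanged if only the agents of weight greater than $d/2$ need estimates, since Example 7 uses no others. The task graph is then acyclic and shares no edge with $\mathcal G_C$. It satisfies the graph assumptions of Zaccherini et al. (2026a).

To treat other tasks, we connect observers in series. Let $c(\sigma)$ be the least order at which linear observers of every accuracy exist with $y_i$ depending only on $(x_i,z_i)$. Clearly $r^*(\sigma)\le c(\sigma)$.

Call $\sigma$ a *flip of width $k$*, where $k\ge1$, if $\mathcal V$ can be partitioned into subgraphs that are hypercubes of dimension at most $k$, with $\sigma$ antipodal on each.

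**Lemma 12.** (i) $c(\sigma\circ\tau)\le c(\sigma)+c(\tau)$. (ii) A flip of width $k$ has $c\le3\sqrt k$.

*Proof.* (i) Feed the estimates of the observer for $\sigma$, in place of $x$, into the observer for $\tau$. Locality is preserved. The steady-state gain matrices multiply, so the error can be made arbitrarily small.

The combined matrix $M$ is block triangular. Multiply the second block of disagreements by a small $\theta>0$. This leaves $z^*$ unchanged and gives $M+M^\top\succ0$ by a Schur complement.

(ii) Treat the cubes separately. Dimension zero needs no state. Dimension one needs a single state, with $\xi_i=z_i-x_{\sigma(i)}$ and $y_i=z_i$. An even dimension $2n$ needs $\lceil R_{2n}\rceil\le\sqrt n+1$ states, because $\binom{2n}n\ge4^n/(2\sqrt n)$. An odd dimension needs one more, by (i). In all cases $c\le\sqrt{k/2}+2\le3\sqrt k$. $\square$

**Theorem 13.** Let $\mathcal G_C=H_1\square\cdots\square H_d$, where each $H_a$ is connected and has at most $L$ vertices. Let $\sigma=\pi_1\times\dots\times\pi_d$, where $\pi_a$ permutes the vertices of $H_a$.

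1. $r^*(\sigma)\le9L\sqrt d$.
2. Suppose all factors equal a fixed graph on $L$ vertices and all $\pi_a$ equal a fixed $\pi\ne\mathrm{id}$. Then $r^*(\sigma)=\Theta(\sqrt d)$ as $d\to\infty$, whereas forwarding requires order at least $2d/L-1$.
3. For the reflection of the mesh $\{0,\dots,L-1\}^d$, $r^*(\sigma)\ge\sqrt{d(L^2-1)/48}-1$. Thus the bound in part 1 has the right growth in both $L$ and $d$.

*Proof.* 1. Every permutation of a connected graph with at most $L$ vertices is a product of at most $3L$ rounds, each of which swaps the endpoints of disjoint edges (Alon et al., 1994). Perform one round in all factors simultaneously. Products of swapped edges and fixed vertices are hypercubes, so the result is a flip of width $d$. Now apply Lemma 12.

2. Choose a vertex $o$ with $\pi^{-1}(o)\ne o$, and let $\ell(i)$ count the coordinates of $i$ that equal $o$. The values of $\ell$ at adjacent agents differ by at most one. Define $\mathcal A,\mathcal S,\mathcal B$ by $\ell<\lfloor d/L\rfloor$, $\ell=\lfloor d/L\rfloor$ and $\ell>\lfloor d/L\rfloor$.

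For uniformly random $i$, the counts $\ell(i)$ and $\ell(\sigma(i))$ are binomial with parameters $(d,1/L)$ and have correlation $-1/(L-1)$. Stirling's formula gives $|\mathcal S|=O(N/\sqrt d)$. By the bivariate central limit theorem, the event $\{i\in\mathcal B,\ \sigma(i)\in\mathcal A\}$ has limiting probability at least $1/4$. Lemma 6 yields $r^*=\Omega(\sqrt d)$.

Since $\pi$ moves at least two vertices, the mean of $\operatorname{dist}(i,\sigma(i))$ is at least $2d/L$. Lemma 8 gives the forwarding bound.

3. The coordinate sum of a random agent is log-concave with variance $\nu=d(L^2-1)/12$. A log-concave integer distribution with variance $\nu$ has no atom larger than $2/\sqrt{1+4\nu}$ (Bobkov et al., 2022). Hence $|\mathcal S|\le N/\sqrt\nu$ in (4). $\square$

### 4.3 Arbitrary pairwise tasks

On the hypercube, the advantage of coding does not require any symmetry of the tasks.

**Theorem 14.** Every permutation $\sigma$ of $Q_d$ satisfies $r^*(\sigma)=O(d/\log d)$, with an absolute constant. For a uniformly random $\sigma$, forwarding requires order at least $(\frac12-o(1))d$ with probability tending to one.

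*Proof.* For random $\sigma$, each $\operatorname{dist}(i,\sigma(i))$ is binomial with mean $d/2$ and mean absolute deviation at most $\sqrt d/2$. Markov's inequality and Lemma 8 give the second claim.

For the first claim, put $b=\lfloor\frac12\log_2d\rfloor$ and $n=2^b$. We may assume that $d$ is large, so that $b\ge1$ and $b^2+bn\le d$. Step A factors $\sigma$ into stages. Step B uses flips to turn each stage into a short-range permutation. Step C implements these permutations.

**Step A (stages).** Any permutation of a product of $p$ finite sets is a composition of $2p-1$ permutations that change only factor $1,2,\dots,p,\dots,2,1$, respectively (Beneš, 1965). As factors, take first fewer than $b$ single bits, and then $m=\lfloor d/b\rfloor$ *digits* of $b$ bits each.

The single-bit stages are flips of width one, and together they cost at most $6b$ states. Divide the digit stages into at most $2\lceil m/b\rceil$ batches. Each batch consists of at most $b$ consecutive stages that act on distinct digits.

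**Step B (change of coordinates).** Consider a batch with digits $p_1,\dots,p_j\in\mathbb F_2^b$, where $j\le b$. Outside these digits, choose disjoint blocks $q_1,\dots,q_j$ of $n$ bits each. Index the bits of each block by $\mathbb F_2^b$.

Let $\mathbf 1_p$ be the unit vector with index $p$. Let $\operatorname{syn}:\mathbb F_2^n\to\mathbb F_2^b$ be the linear map with $\operatorname{syn}(\mathbf 1_p)=p$, which is the Hamming syndrome. Define $\Phi$ by two successive updates, each made for all $a\le j$ at once:
$$q_a\leftarrow q_a+\mathbf 1_{p_a},\qquad\text{then}\qquad p_a\leftarrow p_a+\operatorname{syn}(q_a).$$

Each update adds, to some of the bits, a vector of weight at most $b^2$ that is determined by the other bits. Each is therefore a flip of width $b^2$, and $c(\Phi),c(\Phi^{-1})\le6b$. The combined effect is
$$(q_a,p_a)\mapsto(q_a+\mathbf 1_{p_a},\ \operatorname{syn}(q_a)).$$

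Let $p_a$ vary while all other bits stay fixed. The image under $\Phi$ is a *star* $\{o+\mathbf 1_p:p\in\mathbb F_2^b\}$, where $o$ is a fixed vertex and the unit vectors lie in block $q_a$. These stars partition $\mathcal V$. If the stage $\tau$ changes only $p_a$, then $\theta=\Phi\circ\tau\circ\Phi^{-1}$ maps each star to itself.

**Step C (permuting stars).** We show that $c(\theta)\le6$. Suppose agent $o+\mathbf 1_{p'}$ needs the state of agent $o+\mathbf 1_p$. Give this demand weight $1/n$ on each of the $n$ walks
$$o+\mathbf 1_p,\quad o+\mathbf 1_p+\mathbf 1_v,\quad o+\mathbf 1_v,\quad o+\mathbf 1_v+\mathbf 1_{p'},\quad o+\mathbf 1_{p'}\qquad(v\in\mathbb F_2^b).$$

Every vertex receives total weight one in each of the three interior positions. For the first and third positions, this holds because translation by $\mathbf 1_v$ is a bijection. For the second, it holds because the stars partition $\mathcal V$.

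We use the following rounding theorem (Karp et al., 1987). Suppose that in each column of a matrix $W$ the positive entries sum to at most $\Delta$ and the negative entries to at least $-\Delta$. Then every real vector $\omega$ can be rounded up or down, componentwise, to a vector $\hat\omega$ with $W\hat\omega<W\omega+\Delta$ in every row.

Take one column per walk, and let $\omega$ be the weights above. Take one row per vertex, counting interior visits. Take one row per demand, with entry $-3$ on each of its walks. With $\Delta=3$, every demand retains a walk, and every vertex has at most five interior visits.

Along one retained walk per demand, place four states $\zeta_1,\dots,\zeta_4$, the last at the receiving agent. Their disagreements are $\zeta_1-x_{o+\mathbf 1_p}$ and $\zeta_l-\zeta_{l-1}$ for $l=2,3,4$. The matrix of this chain has positive definite symmetric part, and $\zeta_4$ is exact at steady state. Hence $c(\theta)\le6$.

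A batch is the composition of $\Phi^{-1}$, at most $b$ permutations $\theta$, and $\Phi$. By Lemma 12, it costs at most $18b$ states. Altogether,
$$c(\sigma)\le36(m+b)+6b=O(d/\log d).\qquad\square$$

### 4.4 Task satisfaction

Divide $\mathcal V$ into leaders and followers, so that $\sigma(i)$ is a leader whenever $i$ is a follower. The tasks of followers and leaders are, respectively,
$$\phi_i=G_{[a_i,b_i]}\big(|x_i-x_{\sigma(i)}-c_i|\le\lambda_i\big),\qquad\phi_i=G_{[a_i,b_i]}\big(|x_i-c_i|\le\lambda_i\big).$$

Leaders feed their states into the observer, and followers feed zero. Put $\hat y_i=y_i$ for followers and $\hat y_i=0$ for leaders. Choose performance functions $\Gamma_i$ with $\Gamma_i+\delta\le\lambda_i$ on $[a_i,b_i]$. For leaders, also require $|c_i|+\Gamma_i\le1$ at all times, which fixes the scaling of $\mathcal X$.

**Corollary 15.** Let Assumption 1 hold, and run any of the linear observers above, tuned and initialized as in Lemma 4. Apply
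$$u_i=-g_i^\top\Gamma_i^{-1}J(\bar e_i)T(\bar e_i),\qquad\bar e_i=(x_i-\hat y_i-c_i)/\Gamma_i,$$
with $|\bar e_i(0)|<1$. Then all tasks are satisfied with bounded inputs, without knowledge of $f_i$ or of a bound on $w_i$.

*Proof.* Consider a maximal solution. Suppose $\hat y_i$ and its derivative are bounded. Then $x_i$ stays in a compact set, on which $f_i$ is bounded and $g_ig_i^\top$ is bounded away from zero. The function $\frac12T(\bar e_i)^2$ therefore satisfies an inequality of the form (3). Hence $\bar e_i$ stays away from $\pm1$, and $u_i$ and $\dot x_i$ are bounded.

This applies first to the leaders, whose states remain in $[-1,1]$. The proof of Lemma 4 then bounds $y$ and $\dot y$, so it also applies to the followers. The solution stays in a compact subset of its domain and is global.

For a follower, $|x_i-x_{\sigma(i)}-c_i|<\Gamma_i+\delta\le\lambda_i$ on $[a_i,b_i]$. For a leader, $|x_i-c_i|<\Gamma_i\le\lambda_i$ on the same interval. $\square$

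**Remark 16.** The results count real states. We have not bounded the gain $\kappa$ or the constant $1/\alpha$, and both may be large. The design uses $\mathcal G_C$ and $\sigma$ offline, although its execution is local. The lower bounds do not cover observers that share a link over time and never reach a steady state.

## 5. Case Study

Consider first the four-cycle $Q_2$. Here $s=-1$ and all agents form one group. As $\kappa\to\infty$, the steady state of (5) tends to $z_i=x_i-x_{\sigma(i)}$. Every agent thus recovers the state of the opposite agent from a single observer state.

The table compares the states per agent on larger hypercubes, when every agent estimates its antipode. The $k$-hop PPSO needs $k=d$, so it keeps at least $2^d-d-1$ estimates. In each row, the bounds $R_d-\frac12\le r^*\le\lceil R_d\rceil$ of Theorem 10 determine the optimum exactly.

| $d$ | Agents | $k$-hop PPSO | Any forwarding observer | $R_d$ | Optimum, attained by (5) |
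|---|---|---|---|---|---|
| 8 | 256 | $\ge 247$ | $\ge7$ | 1.83 | **2** |
| 16 | 65,536 | $\ge 65{,}519$ | $\ge15$ | 2.55 | **3** |
| 20 | 1,048,576 | $\ge 1{,}048{,}555$ | $\ge19$ | 2.84 | **3** |

## 6. Conclusion and Future Work

For antipodal tasks on the hypercube, we reduced the order of the prescribed performance observer from about $N$ to about $\sqrt{(\pi/8)\log_2N}$. No regular observer can save more than one further state. The square-root law extends to coordinatewise tasks on Cartesian powers, and coding beats forwarding by an unbounded factor for almost all permutations of the hypercube.

The worst-case order over all permutations of $Q_d$ remains open between $\Omega(\sqrt d)$ and $O(d/\log d)$. The gains required at the optimal order also remain to be determined.
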